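# Sharp limits of Gaussian and bootstrap approximations for projections in functional principal component regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference on a projection $\langle\beta,v\rangle$ of the slope in functional principal component regression (FPCR) is difficult when the direction $v$ is rough. Yeon (2026) stated Gaussian and bootstrap approximations for such directions under bounded fourth moments of the principal component scores. We show that the hypotheses of that theorem are incompatible, and we determine exactly when its conclusions hold. We assume eigenvalues of order $j^{-a}$, a fixed rough direction with polynomially decaying coefficients, slopes of Sobolev smoothness $s\ge0$, and continuous errors independent of the regressor.

For a deterministic truncation level $J$, the Gaussian approximation holds in all such models if and only if $n^{1/(a+2s)}\lesssim J\ll\sqrt n$. The residual bootstrap does so if and only if $n^{1/(a+2s)}\lesssim J\ll n$ and $a+2s\ge2$. When $a+2s<2$, we construct a model in which the bootstrap intervals for *all* truncation levels miss the target, with probability tending to one along a subsequence. In this regime the classical minimax rate is also unattainable, and we find the correct one. For $a+2s\ge2$, a tuning-free truncation rule gives asymptotically exact coverage. We obtain the corresponding thresholds for every moment order $p\ge4$.

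## 1 Introduction

### 1.1 Background

Scalar-on-function regression (SoFR) relates a real response to a regressor $X$ in a Hilbert space $\mathbb H$ through a slope $\beta\in\mathbb H$. Many questions about the slope concern one projection $\langle\beta,v\rangle$, such as its integral over a window. The usual estimate is $\langle\hat\beta_J,v\rangle$, where $\hat\beta_J$ is the FPCR estimator with $J$ components. Its standard error is governed by
$$\tau_J(v)=\sum_{j\le J}\gamma_j^{-1}\langle v,\phi_j\rangle^2,$$
where $(\gamma_j,\phi_j)$ are the eigenpairs of the covariance operator. We call $v$ *rough* if $\tau_J(v)\to\infty$.

Cardot, Mas and Sarda (2007) proved a central limit theorem for fixed $v$ when the standardized scores have bounded fourth moments and arbitrary dependence. It is centered at the projection of $\beta$ onto the sample eigenspace, and it requires $\sup_j\gamma_j^{-1}\langle v,\phi_j\rangle^2<\infty$ and $J=o(n^{1/5})$. González-Manteiga and Martínez-Calvo (2011) study the bootstrap in that framework, while Yeon, Dai and Nordman (2023) treat random directions.

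Theorem 3.2 of Yeon (2026) aims further under the same moment condition. It asserts Gaussian and bootstrap approximations centered at $\langle\beta,v\rangle$ itself, for directions with $J=O(\tau_J(v))$.

### 1.2 Challenges

A rough direction has a long tail of coefficients, so its bias is negligible only for large $J$. Perturbation theory based on eigengaps works only for small $J$. In Theorem 3.2 of Yeon (2026) these requirements conflict: the remaining hypotheses force $\tau_J(v)$ to be bounded, so the theorem applies to no direction (Proposition E.1).

Better perturbation bounds remove only part of this difficulty. Moment bounds on individual scores say little about a combination of many scores. Such a combination can have unit variance and still vanish on the whole sample. The matching part of the slope then contributes to the bias but not to the standard error, and increasing $J$ does not help.

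### 1.3 Contributions

We identify where this obstruction begins. Suppose that $\gamma_j\asymp j^{-a}$, that the coefficients of $v$ decay like $j^{-r-1/2}$ with $0<2r<a$, and that $\beta$ has smoothness $s$. For fourth moments and independent continuous errors, the table gives the deterministic truncation levels that work in every model. It also gives the minimax estimation rate for the least favorable law of $X$, with Gaussian errors.

| Regime | Gaussian approximation | Bootstrap approximation | Minimax rate |
|---|---|---|---|
| $a+2s>2$ | $n^{1/(a+2s)}\lesssim J\ll\sqrt n$ | $n^{1/(a+2s)}\lesssim J\ll n$ | $n^{-(r+s)/(a+2s)}$ |
| $a+2s=2$ | none | $\sqrt n\lesssim J\ll n$ | $n^{-(r+s)/2}$ |
| $a+2s<2$ | none | none | $n^{-(r+s)/2}$ |

Yeon (2026) observes that the bootstrap result there needs fewer assumptions than the Gaussian one. The table shows that, for projections, this difference is real. The lower bounds hold for *each* covariance operator and direction in our class, and the upper bounds use no eigengaps. We know of no earlier necessary and sufficient conditions for this problem.

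The rate $n^{-(r+s)/(a+2s)}$ is due to Cai and Hall (2006) and Johannes and Schenk (2013), under much stronger distributional assumptions. The latter assume at least 48 moments, uniformly over all standardized linear forms of $X$. We show exactly when moments of the individual scores suffice for it.

Several ingredients come from earlier work.

- Bickel and Freedman (1983) showed that the residual bootstrap for a contrast needs no asymptotic normality, and that it can fail when the dimension is proportional to $n$.
- Tuo and Zou (2024) identified regularization at level $1/n$ for linear functionals in kernel ridge regression with regular designs.
- Wahl (2018) and Hucker and Wahl (2022) use relative operator bounds to study prediction in principal component regression.
- Our split into leading and trailing coordinates in Proposition A.1 resembles that of Bartlett et al. (2020).

The main new step is a law of $X$ for which the standard error stops growing at $J\asymp\sqrt n$, even though the sample covariance has full rank.

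### 1.4 Organization of the paper

Section 2 gives the characterization and the example. Section 3 treats confidence intervals and optimal rates, and Section 4 concludes. All proofs are in the Appendix.

## 2 Main results

### 2.1 SoFR models

Let $\mathbb H$ be a separable infinite-dimensional Hilbert space. We observe $n$ independent copies of $(Y,X)$, where
$$Y=\alpha_0+\langle\beta,X\rangle+\varepsilon .$$
The error is independent of $X$. It has mean zero, variance $\sigma^2\in(0,\infty)$, and a continuous distribution function.

The covariance operator of $X$ is $\Gamma=\sum_j\gamma_j\phi_j^{\otimes2}$, where $\gamma_1>\gamma_2>\dots>0$ and $\{\phi_j\}$ is an orthonormal basis. Write $x_j=\langle x,\phi_j\rangle$ for $x\in\mathbb H$, and let $\xi_j=\gamma_j^{-1/2}\langle X-\mathsf EX,\phi_j\rangle$. Throughout, except in Appendix E, we assume:

- **(B1)** $\gamma_j\asymp j^{-a}$ for some $a>1$;
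- **(B2)** $v_j^2=O(j^{-2r-1})$ and $\sum_{j>J}v_j^2\asymp J^{-2r}$, where $0<2r<a$;
- **(B3)** $\sup_j\mathsf E|\xi_j|^p<\infty$ for a given $p\ge4$.

Under (B1)–(B2), $\tau_J(v)\asymp J^{a-2r}$. Yeon's condition $J=O(\tau_J(v))$ is therefore the subcase $2r\le a-1$. In the trigonometric basis, the indicator of an interval of length in $(0,1)$ satisfies (B2) with $r=1/2$. Condition (B3) with $p=4$ is Yeon's Condition (C1).

Fix $\Gamma$, $v$, $p$ and $s\ge0$. Let $\mathbb H^s$ be the Hilbert space with norm $\|x\|_s^2=\sum_jj^{2s}x_j^2$, so that $\mathbb H^0=\mathbb H$. A *design* is a law of $X$ with covariance $\Gamma$ that satisfies (B3). A *model* consists of a design, a slope $\beta\in\mathbb H^s$, and an error law as above. None of these depends on $n$. Put
$$q=\frac p{p-2}\in(1,2],\qquad m_n=n^{1/q},\qquad \kappa_n=n^{1/\max\{a+2s,\,q\}} .$$
For fourth moments, $q=2$ and $m_n=\sqrt n$.

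### 2.2 FPCR estimator and residual bootstrap

Let $(\hat\gamma_j,\hat\phi_j)$ be the ordered eigenpairs of $\widehat\Gamma=n^{-1}\sum_i(X_i-\bar X)^{\otimes2}$, chosen as functions of $\mathcal X_n=\{X_i\}_{i=1}^n$. For $J<n$, define
$$\widehat\Gamma_J^t=\sum_{j\le J,\ \hat\gamma_j>0}\hat\gamma_j^t\hat\phi_j^{\otimes2},\qquad \widehat\Pi_J=\widehat\Gamma_J^0,\qquad \widehat Q_J=I-\widehat\Pi_J,\qquad \hat\tau_J=\|\widehat\Gamma_J^{-1/2}v\|^2 .$$
The population versions of the first two operators are $\Gamma_J^t$ and $\Pi_J$. The FPCR estimator is
$$\hat\beta_J=\widehat\Gamma_J^{-1}\,n^{-1}\sum_i(X_i-\bar X)(Y_i-\bar Y).$$

The residual bootstrap draws $\varepsilon_1^*,\dots,\varepsilon_n^*$ with replacement from the residuals $\hat\varepsilon_i=Y_i-\bar Y-\langle\hat\beta_J,X_i-\bar X\rangle$. It adds them to the fitted values and refits, giving $\hat\beta_J^*$. The projection statistics are
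$$T_J=\sqrt{n/\hat\tau_J}\,\langle\hat\beta_J-\beta,v\rangle,\qquad T_J^*=\sqrt{n/\hat\tau_J}\,\langle\hat\beta_J^*-\hat\beta_J,v\rangle .$$
Fix $\alpha\in(0,1)$ and let $\hat c_J$ be the bootstrap $(1-\alpha)$-quantile of $|T_J^*|$. The interval proposed by Yeon (2026) is
$$CI_J=\Big[\langle\hat\beta_J,v\rangle\pm\hat c_J\sqrt{\hat\tau_J/n}\Big].$$
We take it to be a single point if $\hat\tau_J=0$.

### 2.3 Gaussian and bootstrap approximation results

We say that the Gaussian or the bootstrap approximation *holds* if $\mathsf P(\hat\tau_J>0)\to1$ and, respectively,
$$\sup_t|\mathsf P(T_J\le t\mid\mathcal X_n)-\Phi(t/\sigma)|=o_{\mathsf P}(1)$$
or
$$\sup_t|\mathsf P(T_J\le t\mid\mathcal X_n)-\mathsf P^*(T_J^*\le t)|=o_{\mathsf P}(1).$$
Here $\mathsf P^*$ is conditional on the data. These are the two conclusions of Yeon's Theorem 3.2.

**Theorem 2.1.** *Let $J=J_n\in\{1,\dots,n-1\}$ be deterministic.*

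*(a) The Gaussian approximation holds in every model if and only if*
$$n=O(J^{a+2s})\quad\text{and}\quad J=o(m_n).$$

*(b) The bootstrap approximation holds in every model if and only if*
$$n=O(J^{a+2s}),\quad J=o(n)\quad\text{and}\quad a+2s\ge q.$$

Neither range depends on the roughness $r$. With fourth moments and an unrestricted slope, the critical spectrum is $\gamma_j\asymp j^{-2}$, that of Brownian motion. There the bootstrap works over a wide range of $J$, while no deterministic sequence gives the Gaussian approximation in every model.

The restrictions involving $p$ come from one example. By (B2), we can fix an integer $L\ge4$ such that $\sum_{j>Lk}v_j^2\le\frac12\sum_{j>k}v_j^2$ for all $k\ge1$. For $b\ge1$, set
$$d_b=L^b,\qquad I_b=\{j:d_b<j\le d_{b+1}\},\qquad v^{(b)}=\sum_{j\in I_b}v_j\phi_j,\qquad e_b=\frac{\Gamma^{1/2}v^{(b)}}{\|\Gamma^{1/2}v^{(b)}\|}.$$
Conditions (B1)–(B2) give
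$$\|v^{(b)}\|\asymp d_b^{-r},\quad \|v^{(b)}\|_s\asymp d_b^{s-r},\quad \|\Gamma^{1/2}v^{(b)}\|\asymp d_b^{-r-a/2},\quad \max_j|e_{b,j}|=O(d_b^{-1/2}).\tag{2.1}$$

Let $\pi_b=d_b^{-q}$, so that $\sum_b\pi_b\le1/3$. Draw a label $U$ that equals $b$ with probability $\pi_b$ and is $0$ otherwise. Independently, draw a uniform sign $\omega$ and independent standard normal variables $g_j$. Put $\zeta_b=\omega\pi_b^{-1/2}\mathbb I(U=b)$, and define
$$\xi_j=g_j\quad(j\le L),\qquad \xi_j=g_j+\Big(\zeta_b-\sum_{l\in I_b}e_{b,l}g_l\Big)e_{b,j}\quad(j\in I_b).$$
Thus one Gaussian direction in each block is replaced by a variable that is rarely nonzero.

The $\xi_j$ are centered and orthonormal. For $j\in I_b$,
$$\mathsf E|\xi_j|^p\le C\big(1+d_b^{-p/2}\pi_b^{1-p/2}\big)=2C .$$
Hence $X=\sum_j\gamma_j^{1/2}\xi_j\phi_j$ defines a design, which we call the *rare design*. It satisfies
$$\langle X,v^{(b)}\rangle=\|\Gamma^{1/2}v^{(b)}\|\,\zeta_b .\tag{2.2}$$

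**Theorem 2.2.** *Consider the rare design with any fixed error law. If $a+2s<q$, there is $\beta\in\mathbb H^s$ such that*
$$\liminf_{n\to\infty}\mathsf P\Big(\langle\beta,v\rangle\in\bigcup_{J<n}CI_J\Big)=0 .$$
*If $a+2r<q$ and $\beta=v$, this probability tends to zero along the whole sequence.*

The theorem rules out every way of choosing $J$, including cross-validation and an oracle that knows $\beta$. For example, its second statement applies to $p=4$, $\gamma_j=j^{-3/2}$ and $\beta_j=v_j=j^{-2/3}$. This example satisfies Yeon's moment, convexity and decay conditions (C1)–(C3), and it has $\tau_J(v)\asymp J^{7/6}$.

## 3 Statistical applications

### 3.1 Confidence interval for a projection

The range in Theorem 2.1(b) involves unknown parameters, but one observable rule works whenever that range is nonempty. Let
$$\widehat J=\#\{j:\hat\gamma_j\ge1/n\}.$$
Let $CI^+$ be the interval $CI_{\widehat J}$ widened on each side by $\|\widehat Q_{\widehat J}v\|$.

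**Theorem 3.1.**

*(a) If $a+2s\ge q$, then in every model the bootstrap approximation holds with $J=\widehat J$, and $\mathsf P(\langle\beta,v\rangle\in CI_{\widehat J})\to1-\alpha$.*

*(b) For every $a>1$, every design and error law, and every $\beta\in\mathbb H$,*
$$\liminf_n\mathsf P(\langle\beta,v\rangle\in CI^+)\ge1-\alpha .$$
*The length of $CI^+$ is $O_{\mathsf P}(n^{-r/\max\{a,q\}})$.*

### 3.2 Optimal rates for a projection

The threshold $a+2s=q$ limits every procedure, even one that knows the design.

**Theorem 3.2.**

*(a) Let $\widehat J_s=\#\{j:\hat\gamma_j\ge n^{-a/(a+2s)}\}$. For every design and error law, uniformly over $\|\beta\|_s\le1$,*
$$\langle\hat\beta_{\widehat J_s}-\beta,v\rangle=O_{\mathsf P}(\kappa_n^{-r-s}).$$

*(b) For the rare design with Gaussian errors, there is $c>0$ such that every estimator $\tilde\theta$ satisfies, for all $n$,*
$$\sup_{\|\beta\|_s\le1}\mathsf P_\beta\big(|\tilde\theta-\langle\beta,v\rangle|\ge c\kappa_n^{-r-s}\big)\ge1/4 .$$

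*(c) In the setting of (b), let $C_n$ be closed confidence intervals with $\liminf_n\mathsf P_\beta(\langle\beta,v\rangle\in C_n)>1/2$ for each $\beta\in\mathbb H^s$. Then, for a dense open set of slopes in $\mathbb H^s$, the length of $C_n$ is not $o_{\mathsf P}(\kappa_n^{-r-s})$.*

Taking $s=0$ in (c) shows that the length of $CI^+$ has the best possible worst-case order. This holds even among intervals that are only pointwise valid.

## 4 Conclusion

Bounded fourth moments of the scores guarantee that about $\sqrt n$ components are adequately represented in the sample, and the rare design shows that they guarantee no more. For rough projections, the bootstrap can be made valid in every model exactly when that many components suffice to remove the bias. The Gaussian approximation further requires using $o(\sqrt n)$ components.

The necessity statements are worst-case statements over designs, and a particular design can do better. Exponentially decaying eigenvalues and heteroscedastic errors are not covered.

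## Appendix A. Preliminaries

Constants $c,C>0$ may change between lines and do not depend on $n$ or on truncation levels. For operators, $\|\cdot\|$ is the operator norm.

When $\hat\tau_J>0$, define
$$w_i=\frac{\langle X_i-\bar X,\widehat\Gamma_J^{-1}v\rangle}{\sqrt{n\hat\tau_J}},\qquad S_w=\sum_iw_i\varepsilon_i,\qquad B_J(\beta)=\sqrt{n/\hat\tau_J}\,\langle\widehat Q_J\beta,v\rangle .$$
Set them to zero otherwise. When $\hat\tau_J>0$, direct substitution gives $\sum_iw_i=0$, $\sum_iw_i^2=1$, and
$$T_J=S_w-B_J(\beta),\qquad T_J^*=\sum_iw_i\varepsilon_i^*,\qquad \sum_iw_iX_i=\sqrt{n/\hat\tau_J}\,\widehat\Pi_Jv .\tag{A.1}$$

The statistic $T_J^*$ has bootstrap mean zero and variance $\hat\sigma_J^2=n^{-1}\sum_i\hat\varepsilon_i^2$. Chebyshev's inequality and the least squares property give, for all $J$,
$$\alpha\hat c_J^2\le\hat\sigma_J^2\le n^{-1}\sum_i(Y_i-\bar Y)^2\le2\hat\gamma_1\|\beta\|^2+2n^{-1}\sum_i\varepsilon_i^2 .\tag{A.2}$$
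We also use that $\hat\tau_J$ is nondecreasing and $\|\widehat Q_Jx\|$ is nonincreasing in $J$.

For the rare design, let $N_b$ be the number of observations with label $b$. Call block $b$ *seen* if $N_b\ge1$. By (2.2), $v^{(b)}\in\ker\widehat\Gamma$ for every unseen block.

**Proposition A.1.** *For the rare design, $\max_{J<n}\hat\tau_J=\hat\tau_{n-1}=O_{\mathsf P}(m_n^{a-2r})$.*

*Proof.* We use the following fact (Davidson and Szarek, 2001, Theorem II.13). For a $k\times l$ standard Gaussian matrix with $k\ge l$, all singular values lie within $\sqrt l+t$ of $\sqrt k$, with probability at least $1-2e^{-t^2/2}$.

*Step 1: the seen blocks.* Let $k^*$ be the largest index in a seen block, or $L$ if there is none. The probability that some block with $d_b>tm_n$ is seen is at most
$$n\sum_{d_b>tm_n}d_b^{-q}\le Ct^{-q}.$$
Hence $k^*=O_{\mathsf P}(m_n)$.

Let $M$ be the largest power of $L$ not exceeding $n/16$. We work on the event that $k^*\le M$ and at least half of the labels are $0$. Its probability tends to one. Let $v^\circ$ be $v$ with its unseen blocks removed. Then
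$$\hat\tau_{n-1}=\|\widehat\Gamma_{n-1}^{-1/2}v^\circ\|^2,\qquad \|\Gamma_M^{-1/2}v^\circ\|^2\le\tau_{k^*}(v)=O_{\mathsf P}(m_n^{a-2r}).\tag{A.3}$$

Let $\rho$ be the minimum of $1$ and the ratios $N_b/(n\pi_b)$ over seen blocks. For $t\ge2$, the event $\rho<1/t$ requires a block with $n\pi_b>t$ and $N_b<n\pi_b/2$. By Chebyshev's inequality, it has probability at most $\sum_{n\pi_b>t}4/(n\pi_b)\le C/t$. Thus $1/\rho=O_{\mathsf P}(1)$.

*Step 2: representing $v^\circ$ by the sample.* We construct $z\in\mathbb R^n$ with
$$\sum_iz_i=0,\qquad \sum_iz_i\Gamma_M^{-1/2}X_i=\Gamma_M^{-1/2}v^\circ,\qquad n\|z\|^2=O_{\mathsf P}(m_n^{a-2r}).\tag{A.4}$$

Extend the vectors $e_b$ in the range of $\Pi_M$ to an orthonormal basis of that range. The coordinates of the vectors $\Gamma_M^{-1/2}X_i$ along $e_b$ form the column $\boldsymbol\zeta_b=(\zeta_{b,i})_{i\le n}$. Their other coordinates form a standard Gaussian matrix $G$ with $n$ rows and at most $n/16$ columns, independent of the labels and signs.

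For an unseen block, the equation along $e_b$ reads $0=0$. The remaining equations have the form $A^\top z=y$, where $\|y\|=\|\Gamma_M^{-1/2}v^\circ\|$ and $A=[A_0,G]$. Here $A_0$ consists of the column $\mathbf1$ and the $O(\log n)$ columns $\boldsymbol\zeta_b$ of the seen blocks. By (A.3), the minimum-norm solution satisfies (A.4) once we show that the smallest singular value of $A$ is at least $c\sqrt{n\rho}$, with probability tending to one.

The rows with label $0$ show that $\|x_0\mathbf1\|\le\sqrt2\|A_0x\|$, where $x_0$ is the coefficient of $\mathbf1$. Consequently $\|\sum_bx_b\boldsymbol\zeta_b\|\le3\|A_0x\|$. The columns $\boldsymbol\zeta_b$ have disjoint supports and squared norms $N_b/\pi_b\ge n\rho$. Hence $\|A_0x\|\ge c\sqrt{n\rho}\,\|x\|$.

With probability tending to one, $\|G\|\le2\sqrt n$, and $G$ projected off the range of $A_0$ has all singular values at least $\sqrt n/2$. For $u=A_0x+Gx'$, it follows that
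$$\sqrt n\,\|x'\|\le2\|u\|,\qquad \|A_0x\|\le\|u\|+2\sqrt n\,\|x'\|\le5\|u\| .$$
This gives the singular value bound and proves (A.4).

*Step 3: the remaining coordinates.* Put $h=\sum_iz_i(I-\Pi_M)X_i$, so that
$$v^\circ=\sum_iz_i(X_i-\bar X)-h .$$
Condition on the labels, the signs and the vectors $\Pi_MX_i$, which together determine $z$. The vectors $(I-\Pi_M)X_i$ are then independent and centered Gaussian, with covariance at most $(I-\Pi_M)\Gamma$. Therefore $\|h\|^2=O_{\mathsf P}(n^{1-a})\|z\|^2$.

Choose a block with $4n\le d_b<4Ln$. Its standardized coordinates orthogonal to $e_b$ form a standard Gaussian matrix $G'$ with $n$ rows and at least $11n$ columns. With probability tending to one, all $x\perp\mathbf1$ satisfy
$$n^{-1}\Big\|\sum_ix_i(X_i-\bar X)\Big\|^2\ge n^{-1}\gamma_{d_{b+1}}\|G'^\top x\|^2\ge cn^{-a}\|x\|^2 .$$
Thus $\hat\gamma_{n-1}\ge cn^{-a}$. Finally, the singular value decomposition of the centered sample gives
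$$\|\widehat\Gamma_{n-1}^{-1/2}v^\circ\|\le\sqrt n\,\|z\|+\hat\gamma_{n-1}^{-1/2}\|h\|=O_{\mathsf P}(1)\sqrt n\,\|z\| .$$
The result follows from (A.3)–(A.4). ∎

## Appendix B. Proof of the theorems

### B.1 Proof of Theorem 2.1

The first proposition gives sufficiency. The second gives the necessary conditions that come from the bias.

**Proposition B.1.** *Let $J$ be a function of $\mathcal X_n$ with $\kappa_n/J=O_{\mathsf P}(1)$. In every model:*

*(i) $\mathsf P(\hat\tau_J>0)\to1$ and $\|\widehat Q_J\beta\|=o_{\mathsf P}(1)$;*

*(ii) if $a+2s\ge q$, then $B_J(\beta)=o_{\mathsf P}(1)$;*

*(iii) if $J=o_{\mathsf P}(n)$, then $\sup_t|\mathsf P(S_w\le t\mid\mathcal X_n)-\mathsf P^*(T_J^*\le t)|=o_{\mathsf P}(1)$.*

*Proof.* Let $K=\lfloor\eta\kappa_n\rfloor$, and let $\mathcal E_K$ be the event defined in Appendix C. By Lemma C.3, the lower limit of $\mathsf P(\mathcal E_K\cap\{K\le J\})$ approaches one as $\eta\downarrow0$. On this event, monotonicity in $J$ and Lemmas C.2–C.3 give (i), and also
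$$B_J(\beta)^2\le\frac{n\|\widehat Q_Kv\|^2\|\widehat Q_K\beta\|^2}{\hat\tau_K}=o_{\mathsf P}(nK^{-a-2s}).$$
If $a+2s\ge q$, then $K^{a+2s}\asymp n$ for fixed $\eta$. This proves (ii).

For (iii), we follow Bickel and Freedman (1983). Let $H$ be the projection in $\mathbb R^n$ onto the span of $\mathbf1$ and the first $J$ sample score vectors. Then
$$\hat\varepsilon_i-\varepsilon_i=-(H\varepsilon)_i+\langle X_i-\bar X,\widehat Q_J\beta\rangle .$$
Since $\hat\gamma_{J+1}\le\operatorname{tr}\widehat\Gamma/(J+1)$,
$$\mathsf E\big[n^{-1}\|\hat\varepsilon-\varepsilon\|^2\mid\mathcal X_n\big]\le\sigma^2(J+1)/n+\hat\gamma_{J+1}\|\beta\|^2=o_{\mathsf P}(1).$$

The empirical law of the errors converges to the error law in the quadratic Wasserstein distance. Hence the distance $\mathsf W_n$ between the error law and the empirical law of the residuals is $o_{\mathsf P}(1)$. Both laws are centered. Taking $n$ independent optimal couplings therefore couples $S_w$ and $T_J^*$ with mean squared difference $\mathsf W_n^2$.

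For every $h>0$, the supremum in (iii) is then at most
$$\mathsf W_n^2/h^2+\sup_t\mathsf P(|S_w-t|\le h\mid\mathcal X_n).$$
Lemma D.1(b) completes the proof. ∎

**Proposition B.2.** *Fix a design and an error law. Suppose that, along a subsequence, $\hat\tau_J=O_{\mathsf P}(k_n^{a-2r})$ for deterministic $k_n\ge1$ with $k_n^{a+2s}=o(n)$. Then both approximations fail for some $\beta\in\mathbb H^s$.*

*Proof.* Work along the subsequence, and suppose that at least one approximation holds for each $\beta\in\mathbb H^s$. Then $T_J=O_{\mathsf P}(1)$, where we use (A.2) in the bootstrap case. By (A.1), $B_J(\beta)=O_{\mathsf P}(1)$ for each $\beta$.

The maps $\beta\mapsto B_J(\beta)$ are continuous and linear from $\mathbb H^s$ into the space of random variables with convergence in probability. The Banach–Steinhaus theorem (Rudin, 1991, Theorem 2.6) states that a pointwise bounded family of continuous linear maps from a Banach space to a topological vector space is equicontinuous. Hence $B_J(u_n)=O_{\mathsf P}(1)$ for every deterministic sequence with $\|u_n\|_s=1$.

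Choose $b=b_n$ with $d_b/k_n\to\infty$ and $d_b^{a+2s}=o(n)$. Since $\mathsf E\widehat\Gamma\preceq\Gamma$, (2.1) gives
$$|\langle\widehat\Pi_Jv^{(b)},v\rangle|\le\|\widehat\Gamma^{1/2}v^{(b)}\|\,\hat\tau_J^{1/2}=O_{\mathsf P}(d_b^{-r-a/2}k_n^{a/2-r})=o_{\mathsf P}(d_b^{-2r}).$$
With probability tending to one, therefore, $\langle\widehat Q_Jv^{(b)},v\rangle\ge cd_b^{-2r}$ and $0<\hat\tau_J\le d_b^{a-2r}$. For $u_n=v^{(b)}/\|v^{(b)}\|_s$ we obtain
$$B_J(u_n)\ge c(nd_b^{-a-2s})^{1/2}\to\infty,$$
a contradiction. ∎

*Sufficiency in Theorem 2.1.* Both sets of conditions imply $a+2s\ge q$ and $\kappa_n=O(J)$. Part (b) follows from Proposition B.1, (A.1) and Lemma D.1(b).

In part (a), Lemmas C.1–C.2 with $K=J$ give $\mathsf P(\mathcal E_J)\to1$ and $\max_iw_i^2=O_{\mathsf P}(J/m_n)=o_{\mathsf P}(1)$. Now apply Lemma D.1(a) and Proposition B.1(ii).

*Necessity of $n=O(J^{a+2s})$.* Suppose that $J^{a+2s}=o(n)$ along a subsequence. Take the Gaussian design and $k_n=\max\{J,\lceil\log n\rceil\}$. This design satisfies (B3) for every moment order, and $k_n=o(n^{1/a})$ with $a>1$. Lemmas C.1–C.2, applied with a sufficiently large moment order, give $\hat\tau_J\le\hat\tau_{k_n}=O_{\mathsf P}(k_n^{a-2r})$. Proposition B.2 applies.

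*Necessity of $a+2s\ge q$.* If $a+2s<q$, apply Propositions A.1 and B.2 with $k_n=m_n$.

*Necessity of $J=o(m_n)$ in (a).* Suppose that $J\ge c_1m_n$ along a subsequence. Take the rare design, $\beta=0$ and Laplace errors. Let $K=\lfloor\eta m_n\rfloor$, with $\eta<\min\{c_1,1\}$ so small that $\mathsf P(\mathcal E_K)\ge3/4$.

On $\mathcal E_K$ we have $\hat\tau_J>0$ and $\|\widehat Q_Jv\|\le CK^{-r}$. By (2.1), there is a deterministic $b=b_n$ with $d_b\asymp m_n$ and $\|v^{(b)}\|\ge2CK^{-r}$. Then $\langle\widehat\Pi_Jv,v^{(b)}\rangle\ge\|v^{(b)}\|^2/2$. Taking the inner product of the last identity in (A.1) with $v^{(b)}$, and using (2.2), gives
$$\max_i|w_i|\;N_b\,\pi_b^{-1/2}\|\Gamma^{1/2}v^{(b)}\|\ \ge\ \tfrac12\sqrt{n/\hat\tau_{n-1}}\,\|v^{(b)}\|^2 .$$

Here $\pi_b\asymp1/n$, so $N_b=O_{\mathsf P}(1)$ and
$$N_b\max_i|w_i|\ge c\,(m_n^{a-2r}/\hat\tau_{n-1})^{1/2}.$$
By Proposition A.1, $\max_i|w_i|$ exceeds a positive constant with probability at least $1/2$ for large $n$. Lemma D.1(c) shows that the Gaussian approximation fails.

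*Necessity of $J=o(n)$ in (b).* Suppose that $J\ge c_1n$ along a subsequence. Take the Gaussian design, Gaussian errors and $\beta=0$. Then $T_J\sim N(0,\sigma^2)$ conditionally, whereas $n\hat\sigma_J^2/\sigma^2\sim\chi^2_{n-1-J}$.

With probability tending to one, $T_J^*$ thus has second moment at most $(1-c_1/2)\sigma^2$. Such laws form a weakly closed set that excludes $N(0,\sigma^2)$. Their Kolmogorov distance from it is therefore bounded away from zero. ∎

### B.2 Proof of Theorem 2.2

The noise term is
$$\langle\hat\beta_J-\widehat\Pi_J\beta,v\rangle=\sum_{j\le J}\frac{\langle v,\hat\phi_j\rangle}{n\hat\gamma_j}\sum_i\langle X_i-\bar X,\hat\phi_j\rangle\varepsilon_i .$$
Given $\mathcal X_n$, the summands indexed by $j<n$ are orthogonal, with total variance $\sigma^2\hat\tau_{n-1}/n$. By the Rademacher–Menshov inequality, the largest squared partial sum has conditional mean at most $C(\log n)^2\hat\tau_{n-1}/n$.

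Fix a bounded set of slopes. By (A.2) and Proposition A.1, there are random variables
$$\Delta_n=O_{\mathsf P}\big(m_n^{-r-(q-a)/2}\log n\big),$$
depending on neither $J$ nor the slope in that set, such that
$$\langle\beta,v\rangle\in CI_J\quad\Longrightarrow\quad|\langle\widehat Q_J\beta,v\rangle|\le\Delta_n .\tag{B.1}$$

First let $\beta=v$ and $a+2r<q$. A block with $d_b\asymp m_n\log n$ is unseen with probability tending to one. In that case, for every $J$,
$$\langle\widehat Q_Jv,v\rangle\ge\|v^{(b)}\|^2\ge c(m_n\log n)^{-2r}.$$
This is of larger order than $\Delta_n$, which proves the second statement.

Now let $a+2s<q$, and choose $s<s'<(q-a)/2$. Set $u_b=d_b^{r-s'}v^{(b)}$ and $n_b=\lfloor d_b^q/b\rfloor$. Then $\sum_b\|u_b\|_s<\infty$, so all sums of distinct $u_b$ lie in one bounded set. Also $\langle u_b,v\rangle\asymp d_b^{-r-s'}$.

At sample size $n_b$, all blocks with index at least $b$ are unseen with probability at least $1-C/b$. Since $b\asymp\log d_b$ and $r+s'<q/2$,
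$$\Delta_{n_b}+n_b^{-1/2}=o_{\mathsf P}(\langle u_b,v\rangle)\qquad(b\to\infty).\tag{B.2}$$

Let $f$ be a fixed finite sum of the $u_b$, and choose $k$ with $f=\Pi_kf$. The eigenvalues are distinct and $\|\widehat\Gamma-\Gamma\|=O_{\mathsf P}(n^{-1/2})$. The Davis–Kahan (1970) theorem therefore gives $\max_{J\le k}\|\widehat\Pi_J-\Pi_J\|=O_{\mathsf P}(n^{-1/2})$. For $J\le k$ we have $\langle(I-\Pi_J)f,v\rangle\ge0$. For $J>k$ we have $\|\widehat Q_Jf\|\le\|\widehat Q_kf\|=O_{\mathsf P}(n^{-1/2})$. Hence
$$\min_J\langle\widehat Q_Jf,v\rangle\ge-O_{\mathsf P}(n^{-1/2}).\tag{B.3}$$

Choose $b_1<b_2<\cdots$ inductively, writing $f_l=\sum_{i<l}u_{b_i}$. By (B.2)–(B.3), we can take $b_l$ so large that, at $n=n_{b_l}$, the following event has probability at least $1-1/l$: all blocks from $b_l$ onward are unseen, and
$$\min_J\langle\widehat Q_Jf_l,v\rangle+\langle u_{b_l},v\rangle>\Delta_n .$$

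Let $\beta=\sum_lu_{b_l}\in\mathbb H^s$. On this event, $\beta-f_l\in\ker\widehat\Gamma$ and $\langle\beta-f_l,v\rangle\ge\langle u_{b_l},v\rangle$. Thus $\langle\widehat Q_J\beta,v\rangle>\Delta_n$ for every $J$. By (B.1), no interval covers the target. ∎

### B.3 Proof of Theorems 3.1 and 3.2

We first bound the variance under the threshold rules. Put $\lambda_n=n^{-a/(a+2s)}$ and $K=\lfloor\eta\kappa_n\rfloor$, so that $K^a\le\eta^a/\lambda_n$. For small $\eta$, Lemma C.2 shows that $K\le\widehat J_s\le\widehat J$ on $\mathcal E_K$. On the same event,
$$\frac{\hat\tau_{\widehat J_s}}n\le\frac{\hat\tau_K+\|\widehat Q_Kv\|^2/\lambda_n}n\le\frac{CK^{-2r}}{n\lambda_n}\le CK^{-2r-2s}.\tag{B.4}$$

*Proof of Theorem 3.1.* The preceding argument gives $\kappa_n/\widehat J=O_{\mathsf P}(1)$. For any $k$,
$$\widehat J\le k+n\sum_{j>k}\hat\gamma_j\le k+n\operatorname{tr}\{(I-\Pi_k)\widehat\Gamma\}.$$
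Taking $k\asymp n^{1/a}$ gives $\mathsf E\widehat J=O(n^{1/a})=o(n)$. Proposition B.1 therefore applies to $J=\widehat J$. With Lemma D.1(b), it proves the bootstrap approximation in (a).

Let $F_n$ be the conditional distribution function of $|S_w|$. It is continuous when $\hat\tau_J>0$, so $F_n(|S_w|)$ is then conditionally uniform. Proposition B.1(iii) gives $F_n(\hat c_J)\to1-\alpha$ in probability. Hence $\mathsf P(|S_w|\le\hat c_J)\to1-\alpha$. By Lemma D.1(b), this remains true if $\hat c_J$ is changed by $o_{\mathsf P}(1)$. Since $B_J(\beta)=o_{\mathsf P}(1)$ in (a), the coverage statement follows.

For (b), take $s=0$. The bias is at most $\|\widehat Q_J\beta\|\,\|\widehat Q_Jv\|$, and the first factor is $o_{\mathsf P}(1)$. The widening thus exceeds the bias with probability tending to one. The length bound follows from (A.2), (B.4) and $\|\widehat Q_Jv\|\le CK^{-r}$. ∎

*Proof of Theorem 3.2.* On $\mathcal E_K$, the bias at $\widehat J_s$ is at most $\|\widehat Q_K\beta\|\,\|\widehat Q_Kv\|$. Part (a) follows from (B.4) and Lemmas C.2–C.3.

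For the lower bounds, fix $t\ge L$ and choose $b$ with $t\kappa_n\le d_b<Lt\kappa_n$. Put $u=v^{(b)}/\|v^{(b)}\|_s$, so that $\langle u,v\rangle\ge c_t\kappa_n^{-r-s}$. Compare the data laws under $\beta$ and $\beta+\varrho u$, where $0<\varrho\le1$.

Their conditional laws coincide when block $b$ is unseen. Their Kullback–Leibler divergence is at most $n\langle\Gamma u,u\rangle/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most
$$\min\big\{nd_b^{-q},\ C(nd_b^{-a-2s})^{1/2}\big\}\le Ct^{-1/2}.\tag{B.5}$$
Take $t$ so large that this is at most $1/2$. Le Cam's two-point bound for the slopes $0$ and $u$ gives (b).

For (c), define
$$\mathcal F_N=\{\beta\in\mathbb H^s:\mathsf P_\beta(\langle\beta,v\rangle\in C_n)\ge1/2+1/N\text{ for all }n\ge N\}.$$
For fixed $n$, the data law is continuous in $\beta$ in total variation. Since $C_n$ is closed, the coverage probability is upper semicontinuous. The sets $\mathcal F_N$ are therefore closed, and they cover $\mathbb H^s$. By Baire's theorem, the union of their interiors is dense and open.

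Let $\mathcal F_N$ contain the closed ball of radius $\varrho\le1$ about $\beta$. Choose $t$ so that (B.5) is at most $1/N$. For $n\ge N$, the interval $C_n$ then contains both $\langle\beta,v\rangle$ and $\langle\beta+\varrho u,v\rangle$ with $\mathsf P_\beta$-probability at least $1/N$. On this event its length is at least $\varrho c_t\kappa_n^{-r-s}$. ∎

## Appendix C. Functional calculus

For a deterministic $K$, put $\lambda=\gamma_K/2$ and $Z_i=(\Gamma+\lambda)^{-1/2}(X_i-\mathsf EX)$. Define
$$D_K=\|(\Gamma+\lambda)^{-1/2}(\widehat\Gamma-\Gamma)(\Gamma+\lambda)^{-1/2}\|,\qquad \mathcal E_K=\{D_K\le1/2\},$$
and
$$V_K=n^{-1}\Big(\sum_i\|Z_i\|^p\Big)^{2/p}.$$

**Lemma C.1.** *For $1\le K\le m_n$,*
$$\mathsf EV_K\le CK/m_n,\qquad \mathsf ED_K\le C\min\big\{K/\sqrt n,\ (K/m_n)^{1/2}\big\}.$$

*Proof.* By (B1), $\sum_j\gamma_j/(\gamma_j+\lambda)\le CK$. Minkowski's inequality gives $(\mathsf E\|Z_1\|^p)^{2/p}\le CK$, and Jensen's inequality gives the first claim.

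Let $\Sigma_n=n^{-1}\sum_iZ_i^{\otimes2}$ and $x=\mathsf E\|\Sigma_n-\mathsf E\Sigma_n\|$. Then
$$\mathsf ED_K\le x+\mathsf E\|\bar Z\|^2\le x+CK/n .$$
Using the Hilbert–Schmidt norm gives $x\le(\mathsf E\|Z_1\|^4/n)^{1/2}\le CK/\sqrt n$.

For the other bound, we adapt the argument of Rudelson (1999). With independent uniform signs $\omega_i$, symmetrization gives $x\le2n^{-1}\mathsf E\|\sum_i\omega_iZ_i^{\otimes2}\|$. Condition on the $Z_i$ and rank them by decreasing norm. Those with ranks in $[2^l,2^{l+1})$ span a space of dimension at most $2^l$ and satisfy $\|Z_i\|^2\le2^{-2l/p}nV_K$.

For symmetric $d\times d$ matrices, the matrix Khintchine inequality (Tropp, 2015, Theorem 4.1.1) states that
$$\mathsf E\Big\|\sum_i\omega_iA_i\Big\|\le\Big\{2\log(2d)\Big\|\sum_iA_i^2\Big\|\Big\}^{1/2}.$$
Apply it to each group of ranks and use $\|\mathsf E\Sigma_n\|\le1$. This gives
$$x\le C\sum_{l\ge0}(l+1)^{1/2}2^{-l/p}\;\mathsf E\big[(V_K\|\Sigma_n\|)^{1/2}\big]\le C(K/m_n)^{1/2}(1+x)^{1/2}.$$
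Since $K\le m_n$, it follows that $x\le C(K/m_n)^{1/2}$. ∎

**Lemma C.2.** *There are constants $K_0$ and $c_0\in(0,1)$ such that, for $K\ge K_0$, the following hold on $\mathcal E_K$, with constants depending only on $\Gamma$ and $v$:*

*(a) $\hat\gamma_K\asymp K^{-a}$, $\ \hat\tau_K\asymp K^{a-2r}$, and $\|\widehat Q_Kv\|\le CK^{-r}$;*

*(b) the weights at level $K$ satisfy $\max_iw_i^2\le24V_K$;*

*(c) for all $\beta\in\mathbb H$,*
$$\|\widehat Q_K\beta\|^2\le C\Big\{\sum_{j>c_0K}\beta_j^2+D_K^2K^{-a}\tau_K(\beta)\Big\}.$$

*Proof.* On $\mathcal E_K$, for every $\mu\ge\lambda$,
$$\tfrac12(\Gamma+\mu)\preceq\widehat\Gamma+\mu\preceq\tfrac32(\Gamma+\mu).\tag{C.1}$$
The min–max principle gives $\gamma_K/4\le\hat\gamma_K\le7\gamma_K/4$.

(a) Splitting the sum at an index of order $\mu^{-1/a}$ shows that $\sum_jv_j^2/(\gamma_j+\mu)\asymp\mu^{-1+2r/a}$ for $0<\mu\le\gamma_1$. Inversion reverses the order in (C.1), so
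$$\widehat F(\mu):=\langle v,(\widehat\Gamma+\mu)^{-1}v\rangle\asymp\mu^{-1+2r/a}\qquad(\lambda\le\mu\le\gamma_1).$$
The upper bounds follow from $\|\widehat Q_Kv\|^2\le(\hat\gamma_K+\lambda)\widehat F(\lambda)$ and $\hat\tau_K\le3\widehat F(\lambda)$. For the lower bound, when $1\le t\le\gamma_1/\lambda$,
$$\hat\tau_K\ge\widehat F(t\lambda)-\frac{\|\widehat Q_Kv\|^2}{t\lambda}\ge\frac{ct^{2r/a}-C}t\,\lambda^{-1+2r/a}.$$
Fix $t$ large and then take $K_0$ large.

(b) We have $\widehat\Gamma_K^{-1}\preceq3(\widehat\Gamma+\lambda)^{-1}\preceq6(\Gamma+\lambda)^{-1}$. The Cauchy–Schwarz inequality gives
$$w_i^2\le n^{-1}\|\widehat\Gamma_K^{-1/2}(X_i-\bar X)\|^2\le6n^{-1}\|Z_i-\bar Z\|^2\le24V_K .$$

(c) Choose $c_0$ so that $k=\lfloor c_0K\rfloor$ satisfies $\gamma_k\ge4\gamma_K$, and put $A=\widehat Q_K\Gamma_k^{1/2}$. Then
$$\widehat\Gamma A\Gamma_k^{-1}-A=\widehat Q_K(\widehat\Gamma-\Gamma)\Gamma_k^{-1/2}.$$
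The first term has norm at most $(\hat\gamma_K/\gamma_k)\|A\|\le\|A\|/2$. Using (C.1), we obtain
$$\|A\|\le2\|\widehat Q_K(\Gamma+\lambda)^{1/2}\|\;D_K\;\|(\Gamma+\lambda)^{1/2}\Gamma_k^{-1/2}\|\le C\gamma_K^{1/2}D_K .$$
Now use $\widehat Q_K\beta=A\Gamma_k^{-1/2}\beta+\widehat Q_K(I-\Pi_k)\beta$. ∎

**Lemma C.3.** *Let $K=\lfloor\eta\kappa_n\rfloor$ with $\eta\in(0,1)$ fixed. Then $\mathsf P(\mathcal E_K^c)\le C\sqrt\eta$ for large $n$, with $C$ independent of $\eta$. Moreover, $K^s\|\widehat Q_K\beta\|\mathbb I_{\mathcal E_K}=o_{\mathsf P}(1)$ for each $\beta\in\mathbb H^s$, and its supremum over $\|\beta\|_s\le1$ is $O_{\mathsf P}(1)$.*

*Proof.* The first claim follows from Lemma C.1, because $\kappa_n\le m_n$. For the others we use Lemma C.2(c). Its first term is $o(K^{-2s})$ and is at most $CK^{-2s}\|\beta\|_s^2$.

If $2s<a$, then
$$K^{2s-a}\tau_K(\beta)\le C\sum_{j\le K}(j/K)^{a-2s}j^{2s}\beta_j^2 .$$
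This is at most $C\|\beta\|_s^2$, and it tends to zero by dominated convergence.

If $2s\ge a$, then $\tau_K(\beta)\le C\|\beta\|_s^2$. In this case $a+2s>2\ge q$, so $n\asymp K^{a+2s}$. Lemma C.1 gives
$$K^{2s-a}D_K^2=O_{\mathsf P}(K^{2s-a+2}/n)=O_{\mathsf P}(K^{2-2a})=o_{\mathsf P}(1).$$
∎

## Appendix D. Ancillary lemmas

**Lemma D.1.** *Fix the error law, and let $S_w=\sum_iw_i\varepsilon_i$, where $w$ ranges over deterministic unit vectors of all finite dimensions.*

*(a) The Kolmogorov distance from $S_w$ to $N(0,\sigma^2)$ tends to zero uniformly as $\max_i|w_i|\to0$.*

*(b) $\sup_{w,t}\mathsf P(|S_w-t|\le h)\to0$ as $h\downarrow0$.*

*(c) For Laplace errors and each $\eta>0$, the distance in (a) is bounded away from zero on $\{w:\max_i|w_i|\ge\eta\}$.*

*Proof.* Part (a) is the Lindeberg theorem, applied to an arbitrary sequence of weight vectors.

For (b), fix $\delta>0$ and choose $\eta$ so that the distance in (a) is at most $\delta$ when $\max_i|w_i|\le\eta$. For such $w$, the probability is at most $2\delta+h/\sigma$. For the other $w$, condition on all errors except one with $|w_i|>\eta$. The probability is then at most $\sup_t\mathsf P(|\varepsilon-t|\le h/\eta)$, which tends to zero by continuity of the error law.

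For (c), the sixth moments of $S_w$ are uniformly bounded. Weak convergence to $N(0,\sigma^2)$ would therefore force $\mathsf ES_w^4\to3\sigma^4$. However,
$$\mathsf ES_w^4=3\sigma^4\Big(1+\sum_iw_i^4\Big)\ge3\sigma^4(1+\eta^4).$$
∎

## Appendix E. Additional discussion about theoretical results

We verify the claim made in Section 1.2. Let $\delta_j$ denote the eigengaps, so that $\delta_j\le\gamma_j-\gamma_{j+1}$. Conditions (C4), (P2) and (P3) of Yeon (2026) imply, for some $t>3$,
$$\sum_{j\le J}\delta_j^{-2}=o(n),\qquad J^{2t+1}\asymp n,\qquad J^t\sum_{j>J}v_j^2=o(1).\tag{E.1}$$

**Proposition E.1.** *For any fixed covariance operator with distinct positive eigenvalues and any fixed $v\in\mathbb H$, (E.1) implies $\sup_J\tau_J(v)<\infty$. In particular, it contradicts Yeon's Condition (P1), namely $J=O(\tau_J(v))$.*

*Proof.* By the middle condition, there is $C$ such that every interval $[k,Ck]$ with $k$ large contains some $J_n$. Monotonicity then gives, for all large $k$,
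$$\sum_{j>k}v_j^2=O(k^{-t}),\qquad \sum_{j\le2k}\delta_j^{-2}=O(k^{2t+1}).$$
By the power mean inequality,
$$\gamma_k\ge\sum_{k\le j<2k}\delta_j\ge k^{3/2}\Big(\sum_{j\le2k}\delta_j^{-2}\Big)^{-1/2}\ge ck^{1-t}.$$
Hence $\sum_{k<j\le2k}v_j^2/\gamma_j=O(1/k)$. Summing over dyadic $k$ proves the claim. ∎

This proposition concerns only Theorem 3.2 of that paper. Our proofs do not rely on its other results.
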